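# POISSON EXTREMALITY IN MOMENT INEQUALITIES FOR SYMMETRIC STATISTICS

Claude

*Autonomous unpublished manuscript*

Ibragimov and Sharakhmetov [1] extended Rosenthal's inequality to the statistics

$$T_n=\sum_{1\le i_1<\dots<i_m\le n}Y(X_{i_1},\dots,X_{i_m})$$

of an i.i.d. sample with a symmetric kernel $Y$. They showed that, up to factors depending on $p$ and $m$, the moment $E|T_n|^p$ equals

$$\Psi_n^{(s)}=\max_{0\le k\le m}n^{k+p(m-k)/s}\,E\big(E(|Y|^s\mid X_1,\dots,X_k)\big)^{p/s},\qquad Y=Y(X_1,\dots,X_m).$$

Here $s=1$, $p\ge1$ for nonnegative kernels, and $s=2$, $p\ge2$ for degenerate kernels. Giné, Latała and Zinn [2] treated non-identically distributed variables and found the growth of the constants in $p$, up to a factor $K^{mp}$.

Behind these inequalities lies an extremal problem: how large can the moment be when the $m+1$ terms are bounded, and for which statistic? For sums ($m=1$) it was studied in [3]–[7], and for large $p$ the extremal law is Poisson. Multilinear forms, whose kernels are products, were treated in [8]. We know of no solution for general kernels of any order $m\ge2$.

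Here we solve this problem for every order, for integer $p$ when the kernels are nonnegative and for even $p$ when they are degenerate. The variables need not be identically distributed, and different orders may be mixed. In particular, the even moments of any function of finitely many independent variables are dominated by those of an explicit polynomial in one Poisson variable, and the domination is exact. As a consequence we obtain Bennett's inequality in every order, with the exact exponent.

For nonnegative kernels we also find the best constant for $1<p\le2$, and for all real $p\ge2$ when the statistic is decoupled. For $T_n$ itself and non-integer $p>2$ our result is only asymptotic. For degenerate kernels we treat only even $p$.

Let $X_1,\dots,X_n$ be independent random elements, let $X_I=(X_i)_{i\in I}$, and let $m\le n$. Consider

$$S=\sum_{I\subset\{1,\dots,n\},\ |I|\le m}Y_I,$$

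where $Y_I$ is a real function of $X_I$ with $E|Y_I|^p<\infty$. The family $(Y_I)$ is *degenerate* if $E(Y_I\mid X_J)=0$ for every proper subset $J$ of $I$. By Hoeffding's decomposition, every function of $X_1,\dots,X_n$ in $L^p$ has such a representation with $m=n$.

Fix $\lambda>0$ and $s\in\{1,2\}$. For $0\le k\le j\le m$ put

$$M_{jk}=\sum_{|J|=k}E\Big(\sum_{I\supset J,\ |I|=j}E(|Y_I|^s\mid X_J)\Big)^{p/s},$$

$$R_j^p=\max_{0\le k\le j}\ M_{jk}\Big/\Big[\frac{\lambda^k}{k!}\Big(\frac{\lambda^{j-k}}{(j-k)!}\Big)^{p/s}\Big].$$

Throughout, $N$ is a Poisson variable with mean $\lambda$, and $(x)_j=x(x-1)\cdots(x-j+1)$. The Charlier polynomials $Q_j$ are defined by

$$\sum_{j\ge0}Q_j(N)z^j=(1+z)^Ne^{-\lambda z}.$$

**Theorem 1.** Let $p\ge1$ be an integer, $s=1$, and $Y_I\ge0$ for all $I$. Then

$$ES^p\le E\Big(\sum_{j=0}^mR_j\binom Nj\Big)^p.\tag{1}$$

**Theorem 2.** Let $p\ge2$ be an even integer, $s=2$, and let $(Y_I)$ be degenerate. Then

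$$ES^p\le E\Big(\sum_{j=0}^mR_jQ_j(N)\Big)^p.\tag{2}$$

Both theorems are exact in the following sense. Given $c_0,\dots,c_m\ge0$, the supremum of $ES^p$ over all $n$ and all admissible $(Y_I)$ with $R_j\le c_j$ equals the right-hand side with $c_j$ in place of $R_j$. It is approached by symmetric statistics of Bernoulli samples.

Let $B_s(p,m)$ be the least constant such that

$$E|T_n|^p\le B_s(p,m)\,\Psi_n^{(s)}$$

for all $n\ge m$, all i.i.d. samples and all symmetric kernels, nonnegative if $s=1$ and degenerate if $s=2$.

**Theorem 3.** Let $\lambda=1$ and $m\ge1$.

(a) For integer $p\ge1$, $B_1(p,m)=E\binom Nm^p$. For even $p\ge2$, $B_2(p,m)=EQ_m(N)^p$.

(b) For $1<p\le2$,

$$B_1(p,m)=\sum_{k=0}^m\frac1{k!\,((m-k)!)^p}.$$

(c) For fixed $m$, $B_1(p,m)\big/E\binom Nm^p\to1$ as $p\to\infty$ through real values.

**Theorem 4.** Let $p\ge2$ be real and $\lambda=1$. Let the elements $X_i^{(l)}$, $i\le n$, $l\le m$, be independent, and let $Y_{\mathbf i}\ge0$ be a function of $X^{(1)}_{i_1},\dots,X^{(m)}_{i_m}$. Then

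$$E\Big(\sum_{\mathbf i}Y_{\mathbf i}\Big)^p\le(EN^p)^m\max_{J\subset\{1,\dots,m\}}\sum_{\mathbf i_J}E\Big(\sum_{\mathbf i_{J^c}}E\big(Y_{\mathbf i}\mid X^{(l)}_{i_l},\,l\in J\big)\Big)^p.\tag{3}$$

No smaller constant works for all $n$.

**Theorem 5.** Let $S=\sum_{|I|=m}Y_I$, $m\ge1$. Suppose that for every $J$ with $|J|\le m$,

$$\sum_{I\supset J}E(|Y_I|^s\mid X_J)\le\frac{\lambda^{m-|J|}}{(m-|J|)!}\quad\text{a.s.}\tag{4}$$

Put $\psi(x)=(\lambda+x)\log(1+x/\lambda)-x$. There is a constant $K_m$, depending only on $m$, such that for all $x>0$

$$P\big(m!\,S\ge(\lambda+x)^m\big)\le K_me^{-\psi(x)}\quad\text{if }s=1\text{ and all }Y_I\ge0,$$

$$P\big(m!\,|S|\ge x^m\big)\le K_me^{-\psi(x)}\quad\text{if }s=2\text{ and }(Y_I)\text{ is degenerate}.$$

In neither bound can $\psi$ be replaced by $(1+\varepsilon)\psi$ with $\varepsilon>0$, whatever the constant $K_m$.

**Remark.** For nonnegative kernels the problem can also be solved for each fixed $n$. Let the sample be i.i.d., let $p$ be a positive integer and $0<\theta\le1$, and suppose that

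$$E\big(E(Y\mid X_1,\dots,X_k)\big)^p\le\theta^{k+p(m-k)},\qquad k=0,\dots,m.$$

Then

$$ET_n^p\le E\binom\nu m^p,\qquad\nu\sim\mathrm{Bin}(n,\theta).\tag{5}$$

If $p\ge3$ and $n\ge mp$, equality holds exactly when $Y$ is a.s. the indicator of $D^m$ for a set $D$ of probability $\theta$. This is proved together with Theorem 1.

Theorem 2 also gives a bound that does not involve the order. If $p$ is even and $R_j\le z^j$ for all $j$, then

$$ES^p\le E\big((1+z)^Ne^{-\lambda z}\big)^p=\exp\{\lambda((1+z)^p-1-pz)\},$$

and this is attained in the limit $m\to\infty$. Indeed, the proof shows that the right side of (2) increases with each $R_j$ and with $m$, and $\sum_jz^jQ_j(N)$ converges in $L^p$. Related bounds with non-optimal constants are known as global hypercontractivity [9], [10]. Likewise, the known tail bounds for polynomials and degenerate statistics [2], [11]–[14] contain unspecified or non-optimal constants in the exponent, although several of them allow more general hypotheses than (4).

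The proofs rest on three lemmas. The first is the main new step. It is an inequality of the type of Finner [15] and Friedgut [16], but it holds for a measure of arbitrary total mass and uses exactly the mixed norms that occur in $\Psi_n^{(s)}$. A relative for graphs is Sidorenko's theorem that stars maximize homomorphism counts [17]. The use of entropy and of Shearer's argument for such inequalities is standard, see [16].

**Lemma 1.** Let $\mu$ be a finite measure on $\Omega$, let $V$ be a finite set, and let $e_1,\dots,e_L\subset V$. Suppose that every element of $V$ belongs to at least $s$ of the sets $e_l$. Let $p_l>0$ with $\sum_l1/p_l=1$. For measurable $h_l\ge0$ on $\Omega^{e_l}$ and $A\subset e_l$ put

$$\|h_l\|_A=\Big(\int\Big(\int h_l^s\,d\mu^{e_l\setminus A}\Big)^{p_l/s}d\mu^A\Big)^{1/p_l}.$$

Then

$$\int\prod_{l=1}^Lh_l\,d\mu^V\le\max_{U\subset V}\prod_{l=1}^L\|h_l\|_{U\cap e_l}.\tag{6}$$

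*Proof.* By monotone convergence we may assume that the $h_l$ are bounded. We may also assume that the left side $Z$ of (6) is positive. Let $\rho=Z^{-1}\prod h_l$, and let $E_\rho$ denote expectation under this density. Write $\rho_A$ for its marginal density on $\Omega^A$, and put

$$H(A)=-E_\rho\log\rho_A.$$

These entropies are finite and $H(\emptyset)=0$. Since conditional mutual information is nonnegative, $H$ is submodular:

$$H(A\cup A')+H(A\cap A')\le H(A)+H(A').$$

By the definition of $\rho$,

$$\log Z=H(V)+\sum_lE_\rho\log h_l.\tag{7}$$

Fix $l$ and $A\subset e_l$, and let $g=\int h_l^s\,d\mu^{e_l\setminus A}$. Jensen's inequality gives

$$E_\rho\log\frac{h_l^s\,\rho_A}{g\,\rho_{e_l}}\le0,\qquad E_\rho\log\frac{g^{p_l/s}}{\rho_A}\le p_l\log\|h_l\|_A.$$

Dividing these by $s$ and $p_l$ respectively and adding, we get

$$E_\rho\log h_l+\frac{H(e_l)-H(A)}s+\frac{H(A)}{p_l}\le\log\|h_l\|_A.\tag{8}$$

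The function $H$ need be neither positive nor monotone, so Shearer's argument does not apply to it directly. Choose $U\subset V$ at which $H$ is minimal, and put

$$\widetilde H(A)=\min_{A\subset A'\subset V}H(A')-H(U).$$

Then $\widetilde H(\emptyset)=0$ and $\widetilde H$ is nondecreasing. It is also submodular, as one sees by applying the submodularity of $H$ to two minimizing supersets.

Order $V$ linearly and let

$$\delta_v=\widetilde H(\{w\le v\})-\widetilde H(\{w<v\})\ge0.$$

Submodularity gives $\widetilde H(e_l)\ge\sum_{v\in e_l}\delta_v$. By the covering assumption,

$$\sum_l\widetilde H(e_l)\ge s\sum_v\delta_v=s\,(H(V)-H(U)).$$

With $A_l=U\cap e_l$ we also have

$$\widetilde H(e_l)\le H(e_l\cup U)-H(U)\le H(e_l)-H(A_l).$$

Finally, $H(U)\le\sum_lH(A_l)/p_l$ by the choice of $U$. Therefore

$$H(V)\le\sum_l\Big(\frac{H(e_l)-H(A_l)}s+\frac{H(A_l)}{p_l}\Big).$$

Together with (7), and (8) for $A=A_l$, this gives (6). ∎

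**Lemma 2.** Let $1\le r\le2$, $Y_I\ge0$, and $D_J=\sum_{I\supset J}E(Y_I\mid X_J)$. Then

$$ES^r\le\sum_{|J|\le m}ED_J^r.$$

*Proof.* The case $r=1$ is clear. Let $r>1$. By independence,

$$E(S\mid X_I)=\sum_{I'}E(Y_{I'}\mid X_{I'\cap I})\le\sum_{J\subset I}D_J.$$

The function $t^{r-1}$ is concave and subadditive. Hence

$$ES^r=\sum_IEY_IS^{r-1}\le\sum_IEY_I\big(E(S\mid X_I)\big)^{r-1}\le\sum_I\sum_{J\subset I}EY_ID_J^{r-1}=\sum_JED_J^r.\quad∎$$

**Lemma 3** ([5], see also [6]). Let $p\ge2$ be real. Let $\xi_i\ge0$ be independent, with $\sum E\xi_i=b>0$ and $\sum E\xi_i^p=a<\infty$. If $\lambda^{1-p}=a/b^p$, then

$$E\Big(\sum\xi_i\Big)^p\le(b/\lambda)^p\,EN^p.$$

**Proof of Theorems 1 and 2.** Let $P_i$ be the law of $X_i$. Let $\Omega$ be the disjoint union of the spaces in which the $X_i$ take values, with the measure $\mu=\lambda^{-1}\sum_iP_i$. Define a symmetric function $h_j$ on $\Omega^j$ as follows. It equals $|Y_I|$ when its arguments lie in the $j$ different spaces indexed by $I$. It equals $0$ when two arguments lie in the same space.

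In the notation of Lemma 1 with $p_l=p$, for $|A|=k$ we have

$$\|h_j\|_A^p=\frac{k!}{\lambda^k}\Big(\frac{(j-k)!}{\lambda^{j-k}}\Big)^{p/s}M_{jk}\le R_j^p.\tag{9}$$

Consider a table with $p$ rows of lengths $j_1,\dots,j_p$. A *diagram* is a partition $\pi$ of its cells in which no block contains two cells of the same row. Write $|\pi|$ for the number of blocks and $e_l$ for the set of blocks meeting row $l$.

Write the part of $S$ of order $j$ as $1/j!$ times a sum over ordered $j$-tuples of distinct indices. Expand $S^p$ and group the terms according to which indices coincide. This gives

$$ES^p=\sum_{j_1,\dots,j_p=0}^m\frac1{j_1!\cdots j_p!}\sum_\pi\sum_{\iota}E\prod_{l=1}^pY_{\iota(e_l)},\tag{10}$$

where $\iota$ runs over the injections from the set of blocks of $\pi$ into $\{1,\dots,n\}$.

In the degenerate case a diagram with a one-cell block contributes zero, because the corresponding variable occurs in only one factor. So in both cases we may restrict (10) to the set $\Pi_s$ of diagrams whose blocks all have at least $s$ cells. For these diagrams Lemma 1 applies, with $V$ the set of blocks. By (9),

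$$\Big|\sum_\iota E\prod_lY_{\iota(e_l)}\Big|\le\lambda^{|\pi|}\int\prod_lh_{j_l}\,d\mu^V\le\lambda^{|\pi|}\prod_lR_{j_l}.$$

Thus $ES^p\le W_s(R_0,\dots,R_m)$, where

$$W_s(c_0,\dots,c_m)=\sum_{j_1,\dots,j_p=0}^m\ \prod_{l=1}^p\frac{c_{j_l}}{j_l!}\sum_{\pi\in\Pi_s}\lambda^{|\pi|}.\tag{11}$$

This expression is nondecreasing in each $c_j\ge0$.

One example identifies $W_s$ and proves exactness. For $n>\lambda$ let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $\lambda/n$. Put $\eta_i=\xi_i$ if $s=1$ and $\eta_i=\xi_i-\lambda/n$ if $s=2$, and let

$$Y_I=c_{|I|}\prod_{i\in I}\eta_i.\tag{12}$$

Call the resulting statistic $S_n$. Since $E|\eta_i|^p\le E|\eta_i|^s\le\lambda/n$, we have $R_j\le c_j$.

For each integer $b\ge s$, $nE\eta_1^b\to\lambda$. In (10), the sum over $\iota$ equals $\prod_lc_{j_l}$ times $(n)_{|\pi|}\prod_{\beta\in\pi}E\eta_1^{|\beta|}$. It follows that

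$$ES_n^p\to W_s(c_0,\dots,c_m).$$

On the other hand, let $\nu=\sum\xi_i$. The part of $S_n$ of order $j$ is $c_j$ times the coefficient of $z^j$ in $\prod_i(1+z\eta_i)$. This product equals

$$(1+z)^\nu\quad(s=1),\qquad\Big(1+\frac z{1-\lambda z/n}\Big)^\nu\Big(1-\frac{\lambda z}n\Big)^n\quad(s=2).$$

So $S_n$ is a polynomial in $\nu$ of degree at most $m$. Its coefficients converge to those of $\sum c_j\binom\nu j$ if $s=1$, and of $\sum c_jQ_j(\nu)$ if $s=2$. All moments of $\nu$ converge to those of $N$. Hence $W_s(R_0,\dots,R_m)$ is the right side of (1) or (2), and both theorems follow, together with their exactness.

To prove (5), apply Lemma 1 with $\mu=P_1/\theta$ and $h_l=Y$. All the norms are at most $1$. So each sum over $\iota$ in (10) is at most $(n)_{|\pi|}\theta^{|\pi|}$, which is its value for $Y=1_{D^m}$. For that kernel $T_n=\binom\nu m$.

Suppose that equality holds in (5), with $p\ge3$ and $n\ge mp$. Then equality holds for every diagram. Put

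$$\zeta_k=\theta^{k-m}E(Y\mid X_1,\dots,X_k).$$

The diagram with disjoint rows gives $E\zeta_k=\theta^k$. A diagram in which two rows share $k$ blocks and there are no other coincidences then gives $E\zeta_k^2=\theta^k$. By assumption $E\zeta_k^p\le\theta^k$, and therefore

$$E\big[\zeta_k\big(\zeta_k^{p-1}-(p-1)\zeta_k+p-2\big)\big]\le0.$$

The expression in square brackets is nonnegative and vanishes only when $\zeta_k\in\{0,1\}$. The case $k=1$ shows that $Y$ vanishes a.s. outside $D^m$, where $D=\{\zeta_1=1\}$ has probability $\theta$. The case $k=m$ shows that $Y\le1$. Since $EY=\theta^m$, we conclude that $Y=1_{D^m}$ a.s. ∎

**Proof of Theorem 3.** (a) For $S=T_n$,

$$M_{mk}=\binom nk\binom{n-k}{m-k}^{p/s}E\big(E(|Y|^s\mid X_1,\dots,X_k)\big)^{p/s}\le\frac{\Psi_n^{(s)}}{k!\,((m-k)!)^{p/s}}.\tag{13}$$

So $R_m^p\le\Psi_n^{(s)}$, and Theorems 1 and 2 give the upper bounds. The example (12) with $c_m=1$ and all other $c_j=0$ has $\Psi_n^{(s)}\le1$, and it gives the lower bounds. By Fatou's lemma the same example shows that

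$$B_1(p,m)\ge E\binom Nm^p\quad\text{for every real }p\ge1.\tag{14}$$

(b) The upper bound follows from Lemma 2 and (13). For the lower bound let the $X_i$ be Bernoulli with mean $\varepsilon/n$. Let $Y=\varepsilon^{-k/p}n^{k-m}$ when exactly $k$ of its arguments equal $1$.

On the event $\sum X_i=k$, where $k\le m$, we have $T_n\ge\varepsilon^{-k/p}n^{k-m}\binom{n-k}{m-k}$. Hence

$$\liminf_{n\to\infty}ET_n^p\ge e^{-\varepsilon}\sum_{k=0}^m\frac1{k!\,((m-k)!)^p}.$$

If exactly $i$ of $X_1,\dots,X_j$ equal $1$, then

$$n^{m-j}E(Y\mid X_1,\dots,X_j)\sim n^{i-j}\varepsilon^{-i/p}(1+\varepsilon^{1-1/p})^{m-j}.$$

The contribution of this event to the $j$-th term of $\Psi_n^{(1)}$ is asymptotic to

$$\binom ji\,n^{(1-p)(j-i)}(1+\varepsilon^{1-1/p})^{p(m-j)}.$$

As $p>1$, only $i=j$ survives in the limit. So $\Psi_n^{(1)}\to(1+\varepsilon^{1-1/p})^{pm}$. It remains to let $\varepsilon\to0$.

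(c) Write $p=q+r$, where $q\ge1$ is an integer and $1\le r<2$. Assume $\Psi_n^{(1)}\le1$. Put $\mu=nP_1$, and let $d_k=\int Y\,d\mu^{m-k}$, a function of $k$ variables. Then

$$\int d_k^p\,d\mu^k\le1,\qquad k=0,\dots,m.$$

Define $\tau\in[0,1]$ by $1/r=1-\tau+\tau/p$. For $c\le k$ and $u\in\Omega^c$, Hölder's inequality gives

$$\|d_k(u,\cdot)\|_r\le d_c(u)^{1-\tau}\|d_k(u,\cdot)\|_p^\tau.$$

Raising this to the power $p$ and applying Hölder's inequality in $u$, we obtain

$$\int\Big(\int d_k^r\,d\mu^{k-c}\Big)^{p/r}d\mu^c\le1.\tag{15}$$

In $T_n^p=T_n^q\,T_n^r$ expand the first factor over diagrams $\pi$ with $q$ rows of length $m$. For a diagram with $v$ blocks there are at most $n^v$ injections, and by symmetry we may take the indices to be $1,\dots,v$.

Conditionally on $X_1,\dots,X_v$, apply Lemma 2 to $T_n$ as a statistic of the remaining variables. There are at most $n^b/b!$ sets $J$ of size $b$, and for each of them

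$$D_J\le\sum_{A\subset\{1,\dots,v\},\ |A|\le m-b}\frac{d_{|A|+b}(X_A,X_J)}{(m-b-|A|)!}.$$

Consequently

$$ET_n^p\le\frac1{(m!)^q}\sum_\pi\sum_{b=0}^m\frac1{b!}\iint\prod_{l=1}^qY(u_{e_l})\Big(\sum_A\frac{d_{|A|+b}(u_A,w)}{(m-b-|A|)!}\Big)^rd\mu^b(w)\,d\mu^v(u).$$

For each $A$, apply Lemma 1 with $s=1$ to the $q$ copies of $Y$, with exponents $p$, and to $d_{|A|+b}^r$, with exponent $p/r$. By (15),

$$\iint\prod_{l=1}^qY(u_{e_l})\,d_{|A|+b}(u_A,w)^r\,d\mu^b(w)\,d\mu^v(u)\le1.$$

By Minkowski's inequality, the double integral in the bound for $ET_n^p$ is thus at most $G_{m-b}(v)^r$, where

$$G_j(v)=\sum_{a=0}^j\binom va\frac1{(j-a)!}=E\binom{N+v}j.$$

Since $G_j$ is a polynomial of degree $j$, there is a constant $K$ depending only on $m$ such that

$$B_1(p,m)\le\frac1{(m!)^q}\sum_\pi\Big(1+\frac K{|\pi|}\Big)G_m(|\pi|)^r.\tag{16}$$

Now $(N)_m^q=\sum_\pi(N)_{|\pi|}$, and $E(N)_vf(N)=Ef(N+v)$ because $\lambda=1$. By Jensen's inequality,

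$$E\binom Nm^p=\frac1{(m!)^q}\sum_\pi E\binom{N+|\pi|}m^r\ge\frac1{(m!)^q}\sum_\pi G_m(|\pi|)^r.\tag{17}$$

For fixed $v_0$ there are at most $v_0^{mq}$ diagrams with at most $v_0$ blocks. Their contribution to (16) therefore grows at most exponentially in $p$. The left side of (17) grows faster than every exponential, since $N$ is unbounded. Hence

$$\limsup_{p\to\infty}B_1(p,m)\Big/E\binom Nm^p\le1+K/v_0.$$

Letting $v_0\to\infty$ and using (14) proves (c). ∎

**Proof of Theorem 4.** Let $\lambda$ vary for the moment, and define $\Phi$ on $(0,\infty)$ by $\Phi(\lambda^{1-p})=\lambda^{-p}EN^p$. We use the identities

$$EN^p=\lambda E(N+1)^{p-1},\qquad\frac d{d\lambda}EN^p=E\big((N+1)^p-N^p\big).$$

They give

$$\Phi'(\lambda^{1-p})=\frac{E\big(p(N+1)^{p-1}-(N+1)^p+N^p\big)}{p-1}=p\,E\int_0^1t(N+t)^{p-2}\,dt.$$

This is positive and nondecreasing in $\lambda$. So $\Phi$ is positive, increasing and concave. Its tangent at the point $1$ is $\alpha+\beta t$, where $\alpha,\beta\ge0$ and $\alpha+\beta=\Phi(1)$.

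By Lemma 3, for independent $\xi_i\ge0$,

$$E\Big(\sum\xi_i\Big)^p\le\alpha\Big(\sum E\xi_i\Big)^p+\beta\sum E\xi_i^p.$$

Apply this to the $m$-th sample, conditionally on the others. Every resulting term is the $p$-th power of a nonnegative decoupled statistic of the first $m-1$ samples, so the step can be repeated, as in the induction of [2].

After $m$ steps, the left side of (3) is bounded by the sum of the terms under the maximum, with weights $\alpha^{m-|J|}\beta^{|J|}$. These weights add up to $\Phi(1)^m$, which is the constant in (3).

For products of independent Bernoulli variables with mean $1/n$, every term under the maximum equals $1$. The left side tends to $\Phi(1)^m$ as $n\to\infty$. ∎

**Proof of Theorem 5.** Let $p$ be a positive multiple of $s$. By (4) for $|J|=k$ and for $J=\emptyset$,

$$M_{mk}\le\Big(\frac{\lambda^{m-k}}{(m-k)!}\Big)^{p/s-1}\binom mk\sum_IE|Y_I|^s\le\frac{\lambda^k}{k!}\Big(\frac{\lambda^{m-k}}{(m-k)!}\Big)^{p/s}.$$

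Thus $R_m\le1$, and (11) gives $E(m!\,S)^p\le\sum_{\pi\in\Pi_s}\lambda^{|\pi|}$.

Put $\Lambda=N$ if $s=1$ and $\Lambda=N-\lambda$ if $s=2$. By the moment–cumulant formula, $E\Lambda^a$ is the sum of $\lambda^{|\pi|}$ over all partitions of an $a$-element set into blocks of size at least $s$. So all moments of $\Lambda$ are nonnegative, and

$$E(m!\,S)^p\le E\Lambda^{mp}.$$

Let

$$g(y)=\sum_{j\ge0}\frac{y^{smj}}{(smj)!}.$$

The function $e^{-y}g(y)$ is positive and continuous on $[0,\infty)$ and tends to $1/(sm)$ as $y\to\infty$. Hence $e^y\le K_mg(y)$ for $y\ge0$. For $t>0$ it follows that

$$E\exp\{t(m!\,|S|)^{1/m}\}\le K_mEg(t\Lambda)\le K_mEe^{t\Lambda}.$$

Markov's inequality with $t=\log(1+x/\lambda)$ gives both tail bounds.

For optimality, take the example (12) with $c_m=1$ and all other $c_j=0$. It satisfies (4). As $n\to\infty$, $m!\,S_n$ converges in law to $(N)_m$ if $s=1$ and to $m!\,Q_m(N)$ if $s=2$.

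Let $x=\lambda\to\infty$ and $\nu_0=\lceil2\lambda+\sqrt\lambda\rceil$. For large $\lambda$ we have $(\nu_0)_m>(2\lambda)^m$ and

$$m!\,Q_m(\nu_0)=\sum_{a=0}^m\binom ma(\nu_0)_a(-\lambda)^{m-a}=(\nu_0-\lambda)^m+O(\lambda^{m-1})>\lambda^m.$$

So in both cases the limiting tail probability is at least $P(N=\nu_0)$. By Stirling's formula this equals $\exp\{-(1+o(1))\psi(\lambda)\}$, and $\psi(\lambda)=(2\log2-1)\lambda\to\infty$. ∎

**References**

1. R. Ibragimov, Sh. Sharakhmetov. Moment inequalities for symmetric statistics (in Russian). arXiv preprint, May 2000.
2. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, Birkhäuser, 2000, 13–38.
3. S. A. Utev. Extremal problems in moment inequalities (in Russian). *Trudy Inst. Mat.* 5, Nauka, Novosibirsk, 1985, 56–75.
4. T. Figiel, P. Hitczenko, W. B. Johnson, G. Schechtman, J. Zinn. Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities. *Trans. Amer. Math. Soc.* 349 (1997), 997–1027.
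5. R. Ibragimov, Sh. Sharakhmetov. The best constant in the Rosenthal inequality for nonnegative random variables. *Statist. Probab. Lett.* 55 (2001), 367–376.
6. G. Schechtman. Extremal configurations for moments of sums of independent positive random variables. *Banach Spaces and Their Applications in Analysis*, de Gruyter, 2007, 183–191.
7. I. Pinelis. Exact Rosenthal-type bounds. *Ann. Probab.* 43 (2015), 2511–2544.
8. V. H. de la Peña, R. Ibragimov, Sh. Sharakhmetov. On extremal distributions and sharp $L_p$-bounds for sums of multilinear forms. *Ann. Probab.* 31 (2003), 630–675.
9. P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.* 37 (2024), 245–279.
10. N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356.
11. J. H. Kim, V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica* 20 (2000), 417–434.
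12. W. Schudy, M. Sviridenko. Concentration and moment inequalities for polynomials of independent random variables. *Proc. SODA*, 2012, 437–446.
13. P. Major. On a multivariate version of Bernstein's inequality. *Electron. J. Probab.* 12 (2007), 966–988.
14. R. Adamczak. Moment inequalities for U-statistics. *Ann. Probab.* 34 (2006), 2288–2314.
15. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992), 1893–1901.
16. E. Friedgut. Hypergraphs, entropy, and inequalities. *Amer. Math. Monthly* 111 (2004), 749–760.
17. A. Sidorenko. A partially ordered set of functionals corresponding to graphs. *Discrete Math.* 131 (1994), 263–277.

**Abstract.** We solve the extremal problem behind Rosenthal's inequality for symmetric statistics of arbitrary order, for integer moments when the kernels are nonnegative and for even moments when they are degenerate. The extremal variables are binomial coefficients and Charlier polynomials of one Poisson variable. The result holds for non-identically distributed variables and for mixed orders. Under uniform bounds on conditional moments, it gives Bennett's inequality in every order with the exact exponent. For nonnegative kernels we also find the best upper constant for $1<p\le2$, its asymptotics as real $p\to\infty$, and its value for all real $p\ge2$ in the decoupled case.
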